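# A Short Proof That Bifoliate q-Gram Profiles Can Be Computed Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *bifoliate q-gram* is a rooted unordered tree with $q$ nodes and at most two leaves. Kuboyama, Hirata and Aoki-Kinoshita showed that their algorithm *Bifoliate_Profile* counts the labeled bifoliate $q$-grams of a tree with $n$ nodes, depth $d$ and $l$ leaves in $O(qd\min(q,d)ln)$ time. We give a simpler proof, based on two observations: an occurrence of a bifoliate $q$-gram is determined by a pair of nodes, and $n\le dl+1$. For $q,n\ge 2$, and under their assumption on the cost of hashing, a plain loop over all pairs therefore takes $O(qn^2)\subseteq O(qdln)$ time. We then show that *Bifoliate_Profile* runs through the same pairs. This proves their theorem for their own algorithm, with the factor $\min(q,d)$ removed.

## 1 Introduction

*Rooted labeled unordered trees* represent hierarchical data, such as glycans, when the order of siblings is irrelevant. A common way to compare two such trees is to count small patterns in each and take the inner product of the counts. The resulting function is called a *tree kernel*.

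The cost of a tree kernel depends on the patterns chosen. Kashima, Sakamoto and Koyanagi [2] showed that admitting arbitrary subtrees leads to a #P-complete problem. At the other extreme, Kimura and Kashima [3] computed the kernel of vertical paths in linear time. For ordered unlabeled trees, Ohkura *et al.* [5] counted the paths with $q$ nodes by scanning the depths of the nodes in postorder.

Kuboyama, Hirata and Aoki-Kinoshita [4] extended the latter approach to *bifoliate q-grams*. Their main theorem [4, Theorem 1] states that the algorithm *Bifoliate_Profile* correctly computes the frequencies of these patterns in $O(qd\min(q,d)ln)$ time. Here the input tree has $n$ nodes, depth $d$ and $l$ leaves. Their proof, the only one we know of, interprets a table of shifting node sets in terms of auxiliary ordered grams. It then bounds the size of each cell of the table and multiplies the lengths of the nested loops.

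In this paper, we count pairs of nodes instead. For $q,n\ge2$ and in the cost model of [4], we show the following: (1) every occurrence of a bifoliate $q$-gram is determined by two of its nodes; (2) trying all pairs, with no such table, computes the frequencies in $O(qn^2)\subseteq O(qdln)$ time; (3) *Bifoliate_Profile* is correct and obeys the same bound, because its table merely sorts the pairs by depths.

Indexing features by pairs of nodes is a familiar idea. It underlies the shortest-path kernel of Borgwardt and Kriegel [1] and the histograms of least common ancestors studied by Yoshino, Muraka and Hirata [6]. The encoding of bifoliate $q$-grams, the subroutines that read their labels, and the view of such a gram as a path extended upward all come from [4]. Our contribution is the argument, which uses no result of these papers.

Section 2 gives the definitions and the correspondence with pairs. Section 3 analyzes the two algorithms, and Section 4 concludes.

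## 2 Bifoliate q-Grams and Their Ends

Throughout, $q\ge2$, and $T$ is a rooted unordered tree with $n\ge2$ nodes, labeled from a totally ordered alphabet. (For $q=1$, the kernel in [4] is defined separately, by label frequencies.) The root has depth $0$. We write $d$ for the largest depth and $l$ for the number of leaves. The $l$ paths from the leaves to the root cover $T$, so

$$d<n\le dl+1. \tag{1}$$

We order siblings arbitrarily and name the nodes $1,\dots,n$ in postorder. The depth, label and parent of $v$ are $D[v]$, $L[v]$ and $PS[v]$, where $PS[n]$ is a dummy value. Every node counts as its own ancestor and descendant, and $u\sqcup v$ is the lowest common ancestor of $u$ and $v$.

In postorder, the descendants of a node form an interval ending at that node. This has two consequences.

- **(P1)** The parent of $v\ne n$ is the first node after $v$ of depth $D[v]-1$. Indeed, the nodes strictly between $v$ and its parent are proper descendants of the parent.
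- **(P2)** If $c<i$, then $c\sqcup i$ is the lowest ancestor $a$ of $c$ with $a\ge i$. Indeed, the interval of an ancestor $a$ of $c$ contains $i$ exactly when $a\ge i$.

**Definition 1 ([4]).** A *bifoliate $q$-gram* is a rooted labeled unordered tree with $q$ nodes and at most two leaves. Let $r$ be its node with two children, or its root if there is no such node. The nodes below $r$ form two chains, called *arms*, one of which may be empty. Read the labels upward to obtain words $x,y$ on the arms and a word $z$ from $r$ to the root inclusive. Name the arms so that $x\succeq y$, where $\succeq$ compares words first by length and then lexicographically. The *key* of the gram is

$$(|x|+|z|-1,\ |z|-1,\ xyz).$$

The key determines $x$, $y$ and $z$, so two grams are isomorphic exactly when their keys agree. The key $(h,b,w)$ is written $(P^q_{h,b},w)$ in [4].

**Definition 2.** An *occurrence* is a connected set of $q$ nodes of $T$ that has at most two leaves when rooted at its highest node. Its *ends* are its two leaves or, if it has only one leaf, that leaf and its root. The *bifoliate $q$-gram profile* of $T$ assigns to every key the number of occurrences with that key.

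As in [4, Fig. 5], an occurrence with two identical arms counts once. The *bifoliate tree kernel* of two trees is the inner product of their profiles.

With each pair of nodes $c<i$ we associate

$$r=c\sqcup i,\qquad k=D[c]-D[r],\qquad p=D[c]+D[i]-2D[r]+1. \tag{2}$$

Thus $p$ is the number of nodes on the path between $c$ and $i$. Since $c<i\le r$, we have $1\le k\le\min(D[c],p-1)$.

**Proposition 1.** *Two nodes $c<i$ are the ends of an occurrence if and only if*

- (a) $p\le q$ *and* $q-p\le D[r]$*, and*
- (b) $r\ne i$ *or* $p=q$.

*The occurrence is then unique. It consists of the path between $c$ and $i$ and the $q-p$ nearest proper ancestors of $r$.*

*Proof.* An occurrence is the union of the paths from its leaves to its root. If its ends are $c$ and $i$, it therefore consists of the path between them and a chain directly above $r$, which must have $q-p$ nodes. This gives uniqueness and (a). If $r=i$, then $i$ lies above $c$ and is not a leaf, so it is the root and $p=q$. This gives (b).

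Conversely, under (a) the stated set exists, is connected and has $q$ nodes. If $r\ne i$, its leaves are $c$ and $i$. If $r=i$ and $p=q$, it is a chain with leaf $c$ and root $i$. □

*Example 1.* Take $q=5$ and the following tree from [4].

| $v$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $D$ | 3 | 3 | 2 | 3 | 2 | 1 | 3 | 2 | 3 | 2 | 3 | 2 | 1 | 0 |
| $L$ | b | a | b | b | a | b | b | a | a | b | b | a | a | a |
| $PS$ | 3 | 3 | 6 | 5 | 6 | 14 | 8 | 13 | 10 | 13 | 12 | 13 | 14 | – |

The pair $(3,4)$ has $r=6$ and $p=4$. It gives the occurrence $\{3,4,5,6,14\}$, with key $(3,1,babba)$. The pair $(3,5)$ has $r=6$ and $p=3$. It gives no occurrence, since node $6$ has only one proper ancestor.

## 3 Computing the Profile from Pairs of Nodes

The input is $q$, $D$ and $L$. Operations on single indices and labels take constant time. The output is a dictionary $P$ whose absent entries are zero. In [4], incrementing an entry is assumed to take constant time by hashing. We need only that it takes $O(q)$ time.

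We use three subroutines. The first, $pseq(D)$, scans $D$ from right to left, remembers the latest node seen at each depth, and sets $PS[v]$ to the remembered node of depth $D[v]-1$. By (P1), it finds all parents in $O(n)$ time. The second, $labels(v,m)$, follows $m$ parent links from $v$. It returns the word formed by the labels of the $m$ nodes it leaves, together with the node it reaches. The third is Algorithm 1.

```
   procedure count(c, i, k, p)
1    (x, _) ← labels(c, k);  (y, r) ← labels(i, p − k − 1);
2    if x ≺ y then swap x and y;
3    if r ≠ i or p = q then
4        (z, _) ← labels(r, q − p + 1);  P[|x| + q − p][q − p][xyz]++;
```
**Algorithm 1.** Recording one pair

Suppose that $c<i$ satisfy (a), and that $k,p$ are given by (2). Since $p-k-1=D[i]-D[r]$, line 1 reads the two arms and reaches $r=c\sqcup i$. Line 3 tests (b), and line 4 increments the entry for the key of the occurrence. The call takes $O(q)$ time. Every occurrence has exactly one pair of ends, so Proposition 1 gives the following criterion.

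> **(C)** The profile is obtained by calling *count* once for each pair $c<i$ satisfying (a), with $k,p$ as in (2).

Algorithm 2 does this directly.

```
   procedure Pair_Profile(q, D, L)
1    PS ← pseq(D);
2    foreach pair 1 ≤ c < i ≤ n do
3        (u, v, p) ← (c, i, 1);
4        while u ≠ v and p < q do
5            replace the smaller of u, v by its parent;  p ← p + 1;
6        if u = v and q − p ≤ D[u] then count(c, i, D[c] − D[u], p);
7    return P;
```
**Algorithm 2.** *Pair_Profile*

**Theorem 1.** *For $q,n\ge2$, in the above cost model, Pair_Profile computes the bifoliate $q$-gram profile in $O(qn^2)\subseteq O(qdln)$ time.*

*Proof.* The smaller of two distinct nodes is not an ancestor of the larger. So line 5 shortens the path between $u$ and $v$ by one edge and preserves $u\sqcup v$. Hence $u$ and $v$ meet exactly when the path between $c$ and $i$ has at most $q$ nodes, and then $u=r$ and $p$ is as in (2). Line 6 therefore tests (a), and (C) applies. Each pair costs $O(q)$ time, and $n=O(dl)$ by (1). □

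This already attains the bound of [4]. Since the theorem in [4] concerns a particular algorithm, we now apply (C) to that algorithm too.

It keeps a table of initially empty sets $id[j][k]$, with rows $0\le j\le d$ and columns $1\le k\le q$. It also precomputes, in $O(qd)$ time, the sets

$$shift[h]=\{(j,k)\mid j-k=h,\ j\le d,\ 1\le k\le q-1\}\qquad(1\le h<d),$$

with $shift[0]=shift[d]=\emptyset$. Algorithm 3 is [4, Algorithm 2] with its lines 9–17 written as a call to *count*. (Those lines read $z$ in two pieces, write the test $r\ne i$ in the equivalent form $j\ne D[i]+k$, and give the case $r=i$, $p=q$ a separate line.)

```
   procedure Bifoliate_Profile(q, D, L)
1    PS ← pseq(D);  compute shift;
2    for i = 1 to n do                                  /* round i */
3        for j = d downto 1 do
4            for k = 1 to min(j, q − 1) do
5                p ← D[i] + 2k + 1 − j;  s ← j − k;
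6                if 2 ≤ p ≤ q and q − p ≤ s then
7                    foreach c ∈ id[j][k] do count(c, i, k, p);
8        foreach (j, k) ∈ shift[D[i]] do move all of id[j][k] into id[j][k + 1];
9        insert i into id[D[i]][1];
10   return P;
```
**Algorithm 3.** *Bifoliate_Profile* [4]

**Proposition 2.** *Let $1\le k\le\min(j,q-1)$. At the start of round $i$,*

$$id[j][k]=\{c<i\mid D[c]=j,\ D[c\sqcup i]=j-k\}.$$

*Proof.* A node is inserted once, into the row of its depth, and never changes row. Follow a node $c$ of depth $j$, with ancestors $c=c_0<c_1<\dots<c_j=n$. It enters column $1$ at the end of round $c_0$.

Suppose that it enters column $k$ in round $c_{k-1}$. A round shifts at most one cell in each row, so $c$ stays there until the next round whose node has depth $j-k$. By (P1), this is round $c_k$. Then $c$ moves to column $k+1$, unless $c_k=n$ and the run ends.

By induction, $c$ is in column $k$ at the start of round $i$ exactly when $c_{k-1}<i\le c_k$. By (P2), this says that $c<i$ and $c\sqcup i=c_k$. □

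**Theorem 2.** *For $q,n\ge2$, in the above cost model, Bifoliate_Profile computes the bifoliate $q$-gram profile in $O(qn^2)\subseteq O(qdln)$ time. In particular, it is correct and runs in $O(qd\min(q,d)ln)$ time, as stated in [4, Theorem 1].*

*Proof.* We begin with correctness. By Proposition 2, whenever a cell visited in round $i$ contains $c$, we have $c<i$ and $s=D[c\sqcup i]$, and the variables $k,p$ have the values (2). So line 6 tests (a), since $p\ge2$ holds for every pair. Moreover, every pair satisfying (a) has $1\le k\le\min(D[c],q-1)$, so $c$ lies in exactly one cell visited in round $i$. Now (C) applies.

For the running time, line 1 and the creation of the empty table cost $O(n+qd)$. A round visits $O(qd)$ cells. These hold fewer than $n$ nodes altogether, and each node costs $O(q)$ time to count and move. The total is $O(n(qd+qn))$, which is $O(qn^2)\subseteq O(qdln)$ by (1). □

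## 4 Conclusion

We have derived the main theorem of [4] from the correspondence between occurrences and pairs of nodes. The time bound needs no table of node sets, because $n\le dl+1$ makes it affordable to try every pair. The original algorithm needs one further observation, that a node moves one column whenever the scan passes one of its proper ancestors within range.

Neither argument uses ordered grams or a bound on the size of a cell. This also explains the saved factor $\min(q,d)$: the analysis in [4] charges $l$ nodes to each of $d\min(q,d)$ cells, whereas all cells together hold at most $dl+1$ nodes.
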